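\documentclass[11pt]{article}
\usepackage{fullpage,setspace,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}

\begin{document}
\setstretch{1.2}
\title{A short proof of the limit theorem for the symmetrized Chatterjee's correlation coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang (2023) proved that, for independent continuous variables, the two directions of Chatterjee's correlation are asymptotically normal and asymptotically independent. We give an elementary proof of this theorem by sorting the ranks within short blocks. It needs no covariance between the two coefficients, and no central limit theorem other than the one for bounded independent summands.
\end{abstract}

\section{Introduction}
Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ copies of a pair $(X,Y)$ of real random variables with continuous distribution functions, and consider testing
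\[
H_0: X\perp Y \qquad\mbox{against}\qquad H_a: X\not\perp Y .
\]
Almost surely there are no ties. Let $\pi(i)$ be the $Y$-rank of the observation whose $X$-rank is $i$. Chatterjee (2021) based a test on the coefficient
\[
\xi_n(X,Y)=1-\frac{3}{n^2-1}\sum_{i=1}^{n-1}|\pi(i+1)-\pi(i)|,
\]
which satisfies $\sqrt n\,\xi_n(X,Y)\xrightarrow{d}N(0,2/5)$ under $H_0$ \cite{chatterjee}. The sum is known as the oscillation of $\pi$. Chao, Bai \& Liang (1993) obtained its asymptotic normality by the method of moments \cite{cbl}, and Angus (1995) by a coupling with uniform variables \cite{angus}.

Exchanging $X$ and $Y$ replaces $\pi$ by $\pi^{-1}$. The null distribution of the symmetrized coefficient
\[
\xi_n^{sym}(X,Y)=\max\{\xi_n(X,Y),\xi_n(Y,X)\}
\]
therefore depends on the joint behavior of a random permutation and its inverse. Zhang (2023) found the joint limit, stated as Theorem 1 below \cite{zhang}. That proof computes the exact variance and covariance of the two coefficients, applies Angus's representation to each, and then constructs an interaction graph in order to use the normal approximation theorem of Chatterjee (2008), which rests on Stein's method \cite{chatterjee.clt}. The only other proof we know of, in the trivariate extension of Zhang (2024), relies on the same covariance bound and the same approximation theorem \cite{zhang.ext}.

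A parallel question has been studied for the numbers of descents of $\pi$ and $\pi^{-1}$. Vatutin (1996) used generating functions \cite{vatutin}, Chatterjee \& Diaconis (2017) used interaction graphs \cite{cd}, and martingale proofs are also available \cite{ozdemir,fbbr}. Their theorems do not apply directly here, since $|\pi(i+1)-\pi(i)|$ is not determined by the relative order of a few neighboring entries.

In this paper we cut the list $\pi(1),\dots,\pi(n)$ into short blocks. We show that, up to negligible errors, $\xi_n(X,Y)$ depends only on the \emph{relative order} of the entries in each block, while $\xi_n(Y,X)$ depends only on \emph{which entries} each block contains. These two pieces of information are exactly independent. The relative orders in different blocks are independent too, so the same argument proves normality, and we do not assume the univariate limit theorem.

The tools are classical: blocking goes back to Bernstein (1927) \cite{bernstein}, and approximation by an independent sum through a comparison of variances is the projection method of H\'ajek (1968) \cite{hajek}. Ngou et al.\ (2026) also use consecutive blocks of $\pi$, in order to define a more efficient estimator \cite{brace}. We have not seen blocks used to separate the two directions of $\xi_n$.

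Section 2 states three lemmas and deduces the theorem. Section 3 compares the argument with the original one. The lemmas are proved in the Appendix.

\section{Main results}
Assume $H_0$ throughout, so that $\pi$ is uniformly distributed on the set $S_n$ of permutations of $\{1,\dots,n\}$. For a permutation $\sigma$ of any length $\ell$, put
\[
T(\sigma)=\sum_{i=1}^{\ell-1}\left(1-\frac{3|\sigma(i+1)-\sigma(i)|}{\ell+1}\right).
\]
Each summand is at most $2$ in absolute value, and
\begin{equation}\label{eq:xi}
\xi_n(X,Y)=\frac{T(\pi)}{n-1},\qquad \xi_n(Y,X)=\frac{T(\pi^{-1})}{n-1}.
\end{equation}
The first lemma identifies the constant in the limit (see Appendix A.1 for the proof).

\begin{Lem}
We have $E[T(\pi)]=0$, and $v_n:=E[T(\pi)^2]$ satisfies $v_n/n\to2/5$.
\end{Lem}

Now let $m=\lfloor n^{1/3}\rfloor$ and $k=\lfloor n/m\rfloor$, so that $m\to\infty$, $m/\sqrt n\to0$ and $km/n\to1$. Consider the blocks of positions
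\[
B_r=\{(r-1)m+1,\dots,rm\},\qquad r=1,\dots,k .
\]
Let $\sigma_r\in S_m$ list the ranks, among themselves, of the entries of $\pi$ in $B_r$. Let $\tau\in S_n$ be obtained from $\pi$ by sorting each block into increasing order, leaving the last $n-km$ entries in place. For instance, with two blocks of length three, $\pi=(5,1,4\mid2,6,3)$ gives $\sigma_1=(3,1,2)$, $\sigma_2=(1,3,2)$ and $\tau=(1,4,5\mid2,3,6)$.

The map $\pi\mapsto(\tau,\sigma_1,\dots,\sigma_k)$ is a bijection from $S_n$ onto the product set
\[
\{\mbox{permutations in $S_n$ that increase on every block}\}\times S_m^k .
\]
Since $\pi$ is uniform, it follows that
\begin{equation}\label{eq:ind}
\tau,\sigma_1,\dots,\sigma_k\ \mbox{are independent, and each $\sigma_r$ is uniform on $S_m$.}
\end{equation}
In particular, the two variables
\[
W_n=\sum_{r=1}^kT(\sigma_r)\qquad\mbox{and}\qquad W_n'=T(\tau^{-1})
\]
are independent. The next two lemmas say that they approximate $T(\pi)$ and $T(\pi^{-1})$ (see Appendices A.2 and A.3).

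\begin{Lem}
$E\left[(T(\pi)-W_n)^2\right]=o(n)$.
\end{Lem}

\begin{Lem}
$|T(\pi^{-1})-W_n'|\le 6m$ for every $\pi\in S_n$.
\end{Lem}

We use Lindeberg's theorem in the following special case \cite[Theorem 27.2]{billingsley}. If each row of a triangular array consists of independent centered variables, those in row $n$ are bounded in absolute value by a constant $\epsilon_n\to0$, and the variances of the row sums tend to $s^2>0$, then the row sums converge in distribution to $N(0,s^2)$.

\begin{Thm}[Zhang, 2023]
Let $X$ and $Y$ be independent and continuous. Then, as $n\to\infty$,
\[
\begin{bmatrix}\sqrt n\,\xi_n(X,Y)\\ \sqrt n\,\xi_n(Y,X)\end{bmatrix}
\xrightarrow{d}
N\left[\begin{pmatrix}0\\0\end{pmatrix},\begin{pmatrix}2/5&0\\0&2/5\end{pmatrix}\right].
\]
\end{Thm}

\begin{proof}
By \eqref{eq:ind} and Lemma 1, the variables $T(\sigma_r)/\sqrt n$ are independent and centered, with total variance $kv_m/n=(km/n)(v_m/m)\to2/5$. They are bounded by $2m/\sqrt n\to0$. Hence $W_n/\sqrt n\xrightarrow{d}N(0,2/5)$.

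By Lemma 2, $T(\pi)/\sqrt n$ has the same limit. So does $T(\pi^{-1})/\sqrt n$, because $\pi^{-1}$ is also uniform, and then so does $W_n'/\sqrt n$, by Lemma 3. As $W_n$ and $W_n'$ are independent, $(W_n,W_n')/\sqrt n$ converges in distribution to a pair of independent $N(0,2/5)$ variables. By Lemmas 2 and 3, its difference from $(T(\pi),T(\pi^{-1}))/\sqrt n$ tends to zero in probability. Slutsky's theorem and \eqref{eq:xi} finish the proof.
\end{proof}

Taking the maximum of the two coordinates, and writing $\Phi$ for the standard normal distribution function, we obtain
\[
P\left(\sqrt n\,\xi_n^{sym}(X,Y)\le z\right)\to\Phi\left(z\sqrt{5/2}\right)^2,\qquad z\in\mathbb R .
\]
This is the skew normal limit of \cite{zhang}, with location $0$, scale $\sqrt{2/5}$ and shape $1$.

\section{Discussion and conclusions}
In \cite{zhang}, asymptotic independence is the outcome of two separate arguments, one for joint normality and one for the vanishing of the covariance. Here both normality and independence come from the bijection behind \eqref{eq:ind}. This removes the six-case covariance calculation, the table of exact rank moments, Angus's representation, the interaction graph and the theorem of \cite{chatterjee.clt}. The only estimate that involves the inverse permutation is the triangle inequality in Lemma 3. The exact variance and covariance in \cite{zhang} remain useful for the small sample correction proposed there, and we do not rederive them.

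The argument also applies to other statistics that are insensitive to sorting the blocks. For example, Spearman's correlation
\[
\rho_n=\frac{12}{n(n^2-1)}\sum_{j=1}^nj\,\pi^{-1}(j)-\frac{3(n+1)}{n-1}
\]
changes by at most $6m/(n-1)=o(n^{-1/2})$ when $\pi$ is replaced by $\tau$. Thus $\sqrt n\,\xi_n(X,Y)$ is asymptotically independent of the pair $(\sqrt n\,\xi_n(Y,X),\sqrt n\,\rho_n)$. Since $\rho_n$ is symmetric in $X$ and $Y$, the two members of this pair are asymptotically independent as well. Together with the classical limit $\sqrt n\,\rho_n\xrightarrow{d}N(0,1)$, this recovers the trivariate limit in \cite[Theorem 1]{zhang.ext}.

\section*{Appendix}
\subsection*{A.1. Proof of Lemma 1}
We begin with a standard fact. Let $s_1<\dots<s_m$ be the elements of a uniformly random $m$-subset of $\{1,\dots,n\}$, for any $m\le n$. The vector of gaps $(s_1,\,s_2-s_1,\,\dots,\,n+1-s_m)$ is uniform over all vectors of $m+1$ positive integers with sum $n+1$. By symmetry each gap has mean $(n+1)/(m+1)$, and so
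\begin{equation}\label{eq:gap}
\frac{E|s_p-s_q|}{n+1}=\frac{|p-q|}{m+1},\qquad 1\le p,q\le m .
\end{equation}
For $i\ne j$ put $D_{ij}=1-3|\pi(i)-\pi(j)|/(n+1)$, so that $T(\pi)=\sum_{i=1}^{n-1}D_{i,i+1}$. The case $m=2$ of \eqref{eq:gap} gives $E[D_{ij}]=0$, hence $E[T(\pi)]=0$.

For $n\ge4$ let $a_n=E[D_{12}^2]$, $b_n=E[D_{12}D_{13}]$ and $c_n=E[D_{12}D_{34}]$. The entries of $\pi$ are exchangeable, so expanding the square gives, as in \cite{zhang},
\[
v_n=(n-1)a_n+2(n-2)b_n+(n-2)(n-3)c_n .
\]
The sum $\sum_{i<j}D_{ij}$ does not depend on $\pi$, so its covariance with $D_{12}$ vanishes:
\[
0=a_n+2(n-2)b_n+\tfrac12(n-2)(n-3)c_n .
\]
Eliminating $c_n$ leaves $v_n=(n-3)a_n-2(n-2)b_n$.

Now $(\pi(1),\pi(2),\pi(3))/(n+1)$ converges in distribution to a triple $(U_1,U_2,U_3)$ of independent uniform variables on $[0,1]$, and $a_n$, $b_n$ are expectations of fixed bounded continuous functions of this vector. Since $E[1-3|u-U_2|]=3u(1-u)-\frac12$, we get
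\begin{align*}
a_n&\to E\left[(1-3|U_1-U_2|)^2\right]=1-\frac63+\frac96=\frac12,\\
b_n&\to\int_0^1\left(3u(1-u)-\frac12\right)^2du=\frac9{30}-\frac36+\frac14=\frac1{20}.
\end{align*}
Therefore $v_n/n\to\frac12-\frac2{20}=\frac25$. \qed

\subsection*{A.2. Proof of Lemma 2}
Fix $r$ and condition each term of $T(\pi)=\sum_iD_{i,i+1}$ on $\sigma_r$.

Suppose that $i$ and $i+1$ are the $p$th and $(p+1)$th positions of $B_r$. The set $\pi(B_r)=\tau(B_r)=\{s_1<\dots<s_m\}$ is a uniformly random $m$-subset, independent of $\sigma_r$ by \eqref{eq:ind}. Since $\pi(i)=s_{\sigma_r(p)}$ and $\pi(i+1)=s_{\sigma_r(p+1)}$, equation \eqref{eq:gap} gives
\[
E[D_{i,i+1}\mid\sigma_r]=1-\frac{3|\sigma_r(p+1)-\sigma_r(p)|}{m+1}.
\]
These terms add up to $T(\sigma_r)$. If neither $i$ nor $i+1$ lies in $B_r$, then $D_{i,i+1}$ is a function of $\tau$ and the $\sigma_t$ with $t\ne r$, so its conditional mean is $E[D_{i,i+1}]=0$. At most two terms remain, each bounded by $2$. Hence
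\[
\bigl|E[T(\pi)\mid\sigma_r]-T(\sigma_r)\bigr|\le4,
\]
and consequently
\[
E[T(\pi)T(\sigma_r)]\ge v_m-4E|T(\sigma_r)|\ge v_m-4\sqrt{v_m}.
\]
Summing over $r$ and using $E[W_n^2]=kv_m$, we obtain
\[
\frac{E\left[(T(\pi)-W_n)^2\right]}{n}\le\frac{v_n}{n}-\frac{kv_m}{n}+\frac{8k\sqrt{v_m}}{n}.
\]
By Lemma 1, both $v_n/n$ and $kv_m/n$ tend to $2/5$, and the last term is $O(m^{-1/2})$. \qed

\subsection*{A.3. Proof of Lemma 3}
Sorting moves an entry only within its block, so $|\pi^{-1}(j)-\tau^{-1}(j)|\le m$ for every $j$. By the triangle inequality, each of the $n-1$ summands of $T(\pi^{-1})$ differs from the corresponding summand of $T(\tau^{-1})$ by at most $6m/(n+1)$. \qed

\end{document}
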